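# ON THE BEST RATE OF LEARNING THE SADDLE POINT OF A LARGE GAUSSIAN ZERO-SUM GAME

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Two players who do not know the payoff matrix of a zero-sum game can learn a saddle point from the noisy payoffs of repeated play. Nazin and Poznyak [2] and Tanaka and Homma [1] achieve this by a regularized pseudogradient algorithm. The analysis gives a Lipschitz estimate for the regularized saddle point [1, Lemma 2] and a polynomial bound for the mean square distance to the saddle point [1, Theorem 3]. The constants in both depend on the matrix in an unspecified way. Later work has studied rates for the duality gap (see, for example, [3], [4] and [5]) and sample sizes for individual games with two columns [6].

These results do not say how many plays are needed to locate the saddle point of a typical large game. Near almost every fixed matrix the saddle point is a smooth function of the entries, so a mean square error of order $1/n$ is attainable after $n$ plays. One may therefore hope to improve the estimates of [1] to a relative squared error of order $N^2/n$ for most $N\times N$ games.

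We show that this is impossible and that the correct exponent is $2/3$. We consider $N\times N$ matrices with independent standard normal entries, observed with standard normal noise. The number of plays is $n=kN^2$, and $N\to\infty$ with $k\ge1$ fixed. Our main result is that **every** algorithm, however adaptive, has relative squared error at least a constant times $k^{-2/3}$, with probability tending to one (Theorem 3). Playing all pairs of pure strategies equally often attains this order, and we compute its limiting error exactly (Theorem 4). We also find the exact limiting displacement of the saddle point under Gaussian perturbation of the matrix (Theorem 1) and under the regularization of [1] with small parameters (Theorem 2). In this limit, the Lipschitz estimate of [1] is replaced by a Hölder law with exponent exactly $2/3$.

The procedure that attains the lower bound explores first and names its strategies at the end. For the algorithm of [1] itself, with parameters tuned to $k$, we obtain the exponent $4/13$ (Theorem 5). We do not determine its best exponent.

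The distribution of the weights in the optimal strategy of a single Gaussian game was computed by Berg and Engel [7] with the replica method, and we claim no novelty for it. Cosson and Massoulié [8] determined the order of the value by Gordon's inequality; see [9] and [10] for further work on a single random game. To our knowledge, neither the joint law for two correlated games nor the learning rate above has been obtained before. Approximating the solution of a convex problem by message passing is a device of Bayati and Montanari [11], applied to complementarity problems in [12]. Our use of Gordon's inequality follows [13] and [8], and the net argument in Lemma 3 is the usual one for compressible vectors [14].

## 2. Formulation of large zero-sum game

Let $A$ be an $N\times N$ matrix with independent standard normal entries, drawn once and hidden from the players. When the pure strategies $i$ and $j$ are played, player I gains $\xi=A_{ij}+\text{noise}$ and player II gains $-\xi$. The noises are standard normal and independent of everything else.

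By a *learning algorithm* we mean any rule, possibly randomized, which chooses each pair $(i,j)$ from all earlier pairs and payoffs, and which names mixed strategies $p[n],q[n]$ after $n$ plays. It may depend on $N$ and $n$. Algorithms in which the players act separately, such as that of [1], are special cases.

With probability one the game has a unique saddle point $(p^*,q^*)$, and the two supports have the same size [8, Proposition 2.1]. Let $v$ be the value. We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $\mathbf 1$ for the vector of ones, and $u_+,u_-$ for positive and negative parts. Put

$$\langle u,w\rangle_N=u^Tw/N,\qquad \|u\|_N^2=\langle u,u\rangle_N,$$

$$W=A/\sqrt N,\qquad x=Np^*,\qquad y=Nq^*,\qquad \bar v=\sqrt N\,v .$$

Then $Wy\le\bar v\mathbf 1$ with equality on the support of $x$, and $W^Tx\ge\bar v\mathbf 1$ with equality on the support of $y$. Hence the vectors

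$$h=Wy-\bar v\mathbf 1+x/\sqrt2,\qquad g=-W^Tx+\bar v\mathbf 1+y/\sqrt2 \tag{1}$$

satisfy $x=\sqrt2\,h_+$ and $y=\sqrt2\,g_+$.

We shall see that $N\|p^*\|^2\to\pi$. Thus $N\|p-p^*\|^2$ is asymptotically $\pi$ times the relative squared error of $p$. Replacing $A$ by $-A^T$ exchanges the players, so every statement about one player holds for the other. The abbreviation w.h.p. means "with probability tending to one as $N\to\infty$".

We use Gaussian concentration, the quarter-circle law for singular values, and the fact that $\|W\|\to2$ in every $L^r$, $r<\infty$. We also use the following three results.

**(A) The value** [8, Theorem 3.1]. There are absolute constants $C_1,\dots,C_4>0$ such that $\mathrm P(|v|>t/N)\le C_1e^{-C_2t^2}+C_3e^{-C_4N}$ for all $t>0$. In particular, for each $\tau>0$ the probability of $|\bar v|>\tau$ is exponentially small in $N$.

**(B) Gordon's inequality** ([13]; [8, Theorem 3.3]). Let $X,Y\subset\mathbb R^N$ be compact, and let $z_1,z_2$ be independent standard normal vectors. For every real $t$,

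$$\mathrm P\Big(\min_{u\in X}\max_{w\in Y}u^TAw\le t\Big)\le2\,\mathrm P\Big(\min_{u\in X}\max_{w\in Y}\big(\|w\|z_1^Tu+\|u\|z_2^Tw\big)\le t\Big).$$

**(C) State evolution** [15, Theorem 2.10]. Let $G_1,G_2$ be independent copies of $W$. Start from independent vectors with i.i.d. normal coordinates, independent of $G_1,G_2$. Form a fixed finite list of vectors, each obtained by applying a Lipschitz function coordinatewise to earlier vectors, or by multiplying an earlier vector by some $G\in\{G_1,G_1^T,G_2,G_2^T\}$.

Attach a real random variable $[u]$ to each vector $u$ as follows. An initial vector receives the law of its coordinates, and coordinatewise functions act on the attached variables. For a product,

$$[Gu]=\Gamma(G,u)+\sum_w[w]\;\mathrm E\frac{\partial[u]}{\partial\Gamma(G^T,w)}, \tag{2}$$

where the sum is over the earlier products $G^Tw$. The variables $\Gamma$ are centered and jointly normal, with $\mathrm E\,\Gamma(G,u)\Gamma(G,u')=\mathrm E([u][u'])$. The families belonging to the four choices of $G$ are independent of one another and of the initial variables.

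Then, for vectors $u^1,\dots,u^r$ in the list and every polynomially bounded $\Phi$,

$$\frac1N\sum_i\Phi(u^1_i,\dots,u^r_i)\longrightarrow \mathrm E\,\Phi([u^1],\dots,[u^r])\quad\text{with probability one.}$$

## 3. Regularization and perturbation of game

The regularized game of [1] has the payoff $p^TAq-\frac\delta2(\|p\|^2-\|q\|^2)$. Both players are restricted to the set $S_\varepsilon$ of mixed strategies whose coordinates are all at least $\varepsilon$. Denote its saddle point by $(p^*(\varepsilon,\delta),q^*(\varepsilon,\delta))$. The natural scale of the parameters is

$$\varepsilon=a/N,\qquad\delta=b\sqrt N. \tag{3}$$

Indeed, $x^\circ=Np^*(\varepsilon,\delta)$ and $y^\circ=Nq^*(\varepsilon,\delta)$ then satisfy

$$\langle Wy^\circ-bx^\circ,u-x^\circ\rangle_N\le0,\qquad\langle-W^Tx^\circ-by^\circ,u-y^\circ\rangle_N\le0 \tag{4}$$

for all $u\ge a\mathbf 1$ with $\langle u,\mathbf 1\rangle_N=1$.

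We first define the limiting law of a coordinate of $x^\circ$. Let $Z$ be standard normal. For $\alpha>0$ and real $\beta$, put

$$\Psi(Z)=\max(a,\alpha Z+\beta),\qquad\sigma^2=\mathrm E\Psi(Z)^2,\qquad P=\mathrm P(\alpha Z+\beta>a).$$

We determine $\alpha$ and $\beta$ by

$$\mathrm E\Psi(Z)=1,\qquad a+\beta-a\beta=b\alpha\sigma. \tag{5}$$

For $a=b=0$ the solution is $\alpha=\sqrt{2\pi}$, $\beta=0$, and then $\sigma=\sqrt\pi$. At this point the Jacobian of (5) in $(\alpha,\beta)$ is triangular with diagonal entries $(2\pi)^{-1/2}$ and $1$. So (5) has a smooth solution for $(a,b)$ in a small neighborhood of $(0,0)$, and

$$\beta=\sqrt2\,\pi b-a+O(a^2+b^2). \tag{6}$$

Call $(a,b)$ *admissible* if it equals $(0,0)$, or if it lies in this neighborhood with $0\le a<1$ and $b>0$.

Integration by parts gives $\alpha^2P=\mathrm E[\alpha Z\Psi]$. The variable $\Psi-\alpha Z-\beta$ has mean $1-\beta$ and vanishes unless $\Psi=a$. Hence $\sigma^2-\alpha^2P=\beta+a(1-\beta)$, and (5) gives

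$$\sigma/\alpha=\chi+b,\qquad\text{where }\chi=\alpha P/\sigma. \tag{7}$$

In particular $\alpha^2P/\sigma^2\le1$.

Let $(Z,Z')$ be a standard normal pair with correlation $c\in[0,1]$, and put

$$F(c)=\sigma^{-1}\mathrm E[\sqrt2Z_+\Psi(Z')],\qquad H(c)=\sigma^{-2}\mathrm E[\Psi(Z)\Psi(Z')].$$

Both functions map $[0,1]$ into itself, and $H(1)=1$. The formula $\frac{d}{dc}\mathrm E[u(Z)w(Z')]=\mathrm E[u'(Z)w'(Z')]$ and the Cauchy–Schwarz inequality give

$$0\le F'(c)<1,\qquad0\le H'(c)<1\qquad(0\le c<1). \tag{8}$$

So for each $\rho\in[0,1]$ the equation $c=\rho F(c)$ has exactly one root in $[0,1]$.

For $a=b=0$, $F$ is the arc-cosine kernel [16]

$$f(c)=\frac{\sqrt{1-c^2}+(\pi-\arccos c)\,c}{\pi}=c+\frac1\pi\int_c^1\arccos t\,dt .$$

Since $\arccos t\ge\sqrt{2(1-t)}$, with asymptotic equality as $t\to1$, we have

$$f(c)-c\ \ge\ \frac{2\sqrt2}{3\pi}(1-c)^{3/2}, \tag{9}$$

and the ratio of the two sides tends to $1$ as $c\to1$. This power $3/2$ produces the exponent $2/3$.

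The next two lemmas connect these scalar quantities with the game.

**LEMMA 1.** *For every $\zeta>0$ there is $\tau>0$ with the following property. Outside an event of exponentially small probability, the set*

$$K_\tau=\{u\ge0:\ |\langle u,\mathbf 1\rangle_N-1|\le\tau,\ \|(W^Tu)_-\|_N\le\tau\}$$

*contains $x$, has diameter at most $\zeta$ in $\|\cdot\|_N$, and consists of vectors with $|\,\|u\|_N^2-\pi|\le\zeta$.*

PROOF. Fix a small $\theta>0$. Apply (B) to $-A$ with

$$Y=\{w\ge0:\|w\|_N=1\},\qquad X=\{u\in Y:|\langle u,\mathbf 1\rangle_N-\pi^{-1/2}|\ge\theta\}.$$

Let $\hat z=(z_1)_-/\|(z_1)_-\|_N$. The norms $\|(z_1)_-\|_N$ and $\|(z_2)_+\|_N$ concentrate exponentially at $2^{-1/2}$, and $\langle\hat z,\mathbf 1\rangle_N$ concentrates exponentially at $\pi^{-1/2}$. Thus, outside an exponentially small event, every $u\in X$ satisfies $\|u-\hat z\|_N\ge\theta/2$ and

$$\langle z_1,u\rangle_N+\max_{w\in Y}\langle z_2,w\rangle_N\ge-\|(z_1)_-\|_N\Big(1-\tfrac12\|u-\hat z\|_N^2\Big)+\|(z_2)_+\|_N>\frac{\theta^2}{16}.$$

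By (B), outside an exponentially small event, $\|(W^Tu)_-\|_N>\theta^2/16$ for all $u\in X$.

Take $\tau=\theta^2/32$. If $u\in K_\tau$, then $\|u\|_N\ge1/2$, and so $u/\|u\|_N\notin X$. It follows that $\|u\|_N^2=\pi+O(\theta)$ uniformly on $K_\tau$. Since $K_\tau$ is convex, any two of its points satisfy

$$\|u-w\|_N^2=2\|u\|_N^2+2\|w\|_N^2-4\|(u+w)/2\|_N^2=O(\theta).$$

Finally, $x\in K_\tau$ whenever $|\bar v|\le\tau$, and (A) applies. ∎

For $\rho\in[0,1]$ let $A_\rho=\rho A+\sqrt{1-\rho^2}\,\tilde A$, where $\tilde A$ is an independent copy of $A$.

**LEMMA 2.** *Fix $\rho\in[0,1]$ and an admissible $(a,b)$. Let $x'$ be $N$ times the optimal strategy of player I for $A_\rho$, regularized as in (3). Let $(Z,Z')$ have the correlation $c$ given by $c=\rho F(c)$. Then the empirical distribution of the pairs $(x_i,x_i')$ converges to the law of $(\sqrt{2\pi}Z_+,\Psi(Z'))$.*

*If $a=b=0$ and $h'$ is the vector (1) for $A_\rho$, then the empirical distribution of the pairs $(h_i,h'_i)$ converges to the law of $(\sqrt\pi Z,\sqrt\pi Z')$. Both convergences are in probability, in the quadratic Wasserstein distance.*

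PROOF. We first treat the single matrix $W$ with parameters $(a,b)$. Put $\lambda=\beta\sigma/\alpha$ and

$$\varphi(u)=\Psi(u/\sigma)=\max\Big(a,\frac{u+\lambda}{\chi+b}\Big),$$

where the second equality is (7). Note that $\mathrm E\varphi(\sigma Z)=1$, $\mathrm E\varphi(\sigma Z)^2=\sigma^2$ and $\mathrm E\varphi'(\sigma Z)=\chi$.

Let $h^0,g^0$ be independent $N(0,\sigma^2I)$ vectors, independent of $W$, and let $x^{-1}=y^{-1}=0$. For $t\ge0$ define

$$x^t=\varphi(h^t),\quad y^t=\varphi(g^t),\quad h^{t+1}=Wy^t+\chi x^{t-1},\quad g^{t+1}=-W^Tx^t+\chi y^{t-1}. \tag{10}$$

By induction on $t$,

$$[h^{t+1}]=\Gamma(W,y^t),\qquad[g^{t+1}]=-\Gamma(W^T,x^t),$$

and both have variance $\sigma^2$. Indeed, the sums in (2) for $Wy^t$ and $W^Tx^t$ equal $-\chi[x^{t-1}]$ and $\chi[y^{t-1}]$, and they cancel the last terms in (10).

The correlation $d_t$ of $[h^t]$ and $[h^{t+1}]$ equals that of $[g^t]$ and $[g^{t+1}]$. It obeys $d_0=0$ and $d_{t+1}=H(d_t)$, so $d_t\to1$ by (8).

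Call a vector depending on $t$ and $N$ *negligible* if its norm $\|\cdot\|_N$ tends to zero in probability when first $N\to\infty$ and then $t\to\infty$. By (C), $h^{t+1}-h^t$ and $g^{t+1}-g^t$ are negligible. So are $x^t-x^{t-1}$ and $y^t-y^{t-1}$. Hence (10) gives

$$Wy^t-bx^t+\lambda\mathbf 1=-w_1+r_1,\qquad-W^Tx^t-by^t+\lambda\mathbf 1=-w_2+r_2, \tag{11}$$

with $r_1,r_2$ negligible. Here $w_1=(\chi+b)x^t-h^t-\lambda\mathbf 1$ is nonnegative and vanishes where $x^t_i>a$. The vector $w_2$ has the same properties with respect to $y^t$.

We claim that $x^t-x^\circ$ and $y^t-y^\circ$ are negligible.

Suppose first that $a=b=0$. Then $\lambda=0$, $\|(W^Tx^t)_-\|_N\le\|r_2\|_N$ and $\langle x^t,\mathbf 1\rangle_N\to1$. Lemma 1 proves the claim for $x^t$, and symmetry proves it for $y^t$. In this case $\chi=1/\sqrt2$, so (1), (10) and (A) show that $h^t-h$ is negligible as well.

Suppose next that $b>0$. Put

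$$\tilde x=a\mathbf 1+\frac{1-a}{\langle x^t,\mathbf 1\rangle_N-a}(x^t-a\mathbf 1),$$

and define $\tilde y$ similarly. These vectors are feasible in (4) and differ negligibly from $x^t,y^t$. So (11) holds for them, with new negligible $r_1,r_2$. Since $\langle w_1,x^\circ-\tilde x\rangle_N\ge0$, we get

$$\langle W\tilde y-b\tilde x,x^\circ-\tilde x\rangle_N\le\|r_1\|_N\|x^\circ-\tilde x\|_N,$$

and similarly for player II. Add these two inequalities to those of (4), taken with $u=\tilde x$ and $u=\tilde y$ respectively. The terms containing $W$ cancel, leaving

$$b\big(\|x^\circ-\tilde x\|_N^2+\|y^\circ-\tilde y\|_N^2\big)\le\|r_1\|_N\|x^\circ-\tilde x\|_N+\|r_2\|_N\|y^\circ-\tilde y\|_N .$$

This proves the claim.

Now run two copies of (10) from independent initial vectors. The first uses $G_1=W$ with parameters $(0,0)$. The second, marked by primes, uses $\rho G_1+\sqrt{1-\rho^2}G_2$ with parameters $(a,b)$, where $G_2=\tilde A/\sqrt N$. In the second copy, the contributions of the sums in (2) for $G_1$ and $G_2$ carry the factors $\rho^2$ and $1-\rho^2$. Thus the same cancellation occurs, and

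$$[h'^{\,t+1}]=\rho\,\Gamma(G_1,y'^{\,t})+\sqrt{1-\rho^2}\,\Gamma(G_2,y'^{\,t}),$$

with the analogous formula for $[g'^{\,t+1}]$.

The pairs $([h^t],[h'^{\,t}])$ and $([g^t],[g'^{\,t}])$ are therefore normal with a common correlation $c_t$, where $c_0=0$ and $c_{t+1}=\rho F(c_t)$. By (8), $c_t\to c$. The lemma follows from (C) and the claim, applied to each copy. ∎

The variables $\|x\|_N^2$ are uniformly integrable, by Lemma 1 and the bound $\|x\|_N^2\le N$. For $b>0$, adding the inequalities (4) with $u=\mathbf 1$ gives $\|x^\circ\|_N^2+\|y^\circ\|_N^2\le4+2\|W\|^2/b^2$. So in the next two theorems, convergence in probability implies convergence in mean.

**THEOREM 1.** *Fix $\rho\in[0,1]$, and let $c(\rho)$ be the root in $[0,1]$ of $c=\rho f(c)$. As $N\to\infty$,*

$$N\|p^*(A_\rho)-p^*(A)\|^2\longrightarrow L(\rho):=2\pi\{1-f(c(\rho))\}$$

*in probability and in mean. Moreover*

$$L(\rho)\le\pi\{3\pi(1-\rho)\}^{2/3},$$

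*and the ratio of the two sides tends to $1$ as $\rho\to1$.*

PROOF. The limit follows from Lemma 2 with $a=b=0$. At $c=c(\rho)$ we have $f(c)-c=(1-\rho)f(c)\le1-\rho$. So (9) gives

$$1-c(\rho)\le\tfrac12\{3\pi(1-\rho)\}^{2/3}, \tag{12}$$

with asymptotic equality as $\rho\to1$. It remains to note that $1-f(c)=(1-c)-(1-\rho)f(c)$. ∎

**THEOREM 2.** *Fix sufficiently small $a\ge0$ and $b>0$. As $N\to\infty$, the quantity $N\|p^*(a/N,b\sqrt N)-p^*\|^2$ converges in probability and in mean to a number $M(a,b)$. As $a+b\to0$,*

$$M(a,b)\sim\pi\Big(\frac34Q\Big)^{2/3},\qquad Q=a^2+\Big(1-\frac2\pi\Big)\big(\sqrt2\,\pi b-a\big)^2 .$$

*In particular, $M(a,b)$ has the exact order $(a+b)^{4/3}$, whatever the ratio $a/b$.*

PROOF. Lemma 2 with $\rho=1$ gives the limit

$$M(a,b)=(\sigma-\sqrt\pi)^2+2\sqrt\pi\,\sigma(1-c),\qquad c=F(c). \tag{13}$$

Put $\theta=a+b$. The form $Q$ is positive definite, so it has the exact order $\theta^2$. In $L^2$ we have

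$$\Psi(Z)=\alpha Z_++a1_{\{Z<0\}}+\beta1_{\{Z>0\}}+O(\theta^{3/2}),$$

because the remainder is $O(\theta)$ and vanishes outside an interval of length $O(\theta)$. The component of $\Psi(Z)$ orthogonal to $Z_+$ therefore has squared norm

$$\sigma^2(1-F(1)^2)=\frac{a^2+\beta^2}2-\frac{\beta^2}\pi+o(\theta^2)=\frac Q2+o(\theta^2),$$

where we used (6). Hence $1-F(1)\sim Q/(4\pi)$.

Next, uniformly in the correlation,

$$F'=\sqrt2\,(\alpha/\sigma)\,\mathrm P(Z>0,\ \alpha Z'+\beta>a)=f'+O(\theta).$$

Integrating from $c$ to $1$ and using $c=F(c)$, we obtain

$$f(c)-c=1-F(1)+O(\theta(1-c)).$$

By (9), this first shows that $1-c=O(\theta^{4/3})$. The last term is then $o(\theta^2)$, and so $1-c\sim\frac12(3Q/4)^{2/3}$. Since $\sigma-\sqrt\pi=O(\theta)$, (13) gives the result. ∎

Lemma 2 of [1] gives $\|p^*(0,\delta)-p^*\|\le K_2\delta$ for $\delta<\delta'$, with $K_2$ and $\delta'$ depending on $A$. A version uniform in the scale (3) would require $K_2\le K/N$ and $\delta'\ge b_0\sqrt N$ for fixed $K,b_0>0$. By Theorem 2, the probability that such a version holds tends to zero.

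## 4. Lower bound for learning algorithms

Theorem 1 concerns noise spread evenly over the matrix. An adaptive algorithm may instead concentrate its plays on the entries that matter most. To show that this does not change the exponent, we use the small singular values of the submatrix on the optimal supports. Their singular vectors amplify the uncertainty about $A$, and they are too widely spread to be protected by sampling a few rows heavily.

We shall use the following estimate twice. If $X$ is a normal vector in an $m$-dimensional Euclidean space, with any mean and with covariance at least $\tau^2I$, then

$$\mathrm P(\|X\|\le t\tau\sqrt m)\le(2t)^m. \tag{14}$$

Indeed, its density is at most $(2\pi\tau^2)^{-m/2}$, and the ball has volume at most $(2\pi e\,t^2\tau^2)^{m/2}$.

**LEMMA 3.** (i) *Fix $\tau\in(0,1]$. W.h.p., every square submatrix of $W$ of order at least $N/3$ has at least $\tau N/12$ singular values not exceeding $\tau$.*

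(ii) *There is an absolute constant $\kappa\in(0,1)$ such that w.h.p. the following holds for all index sets $J,R$ with $\#J\ge N/3$ and $\#R\le N/6$. Every unit vector $\omega$ with $\|(W^T\omega)_J\|\le\kappa$ satisfies $\|\omega_{R^c}\|\ge\kappa$.*

PROOF. (i) Let $G$ be a fixed submatrix of $A$ of order $r\ge N/3$. Put $S=\sum_i(\tau-s_i)_+$, where the $s_i$ are the singular values of $G/\sqrt r$. By the quarter-circle law,

$$\frac{\mathrm ES}r\longrightarrow\frac1\pi\int_0^\tau(\tau-t)\sqrt{4-t^2}\,dt\ge\frac{\sqrt3}{2\pi}\tau^2>\frac{\tau^2}4 .$$

By the Hoffman–Wielandt inequality for singular values, $S$ is a $1$-Lipschitz function of $G$ in the Frobenius norm. Gaussian concentration gives $\mathrm P(S\le r\tau^2/4)\le e^{-C(\tau)N^2}$ for large $N$, with $C(\tau)>0$.

There are at most $4^N$ submatrices. So w.h.p. each of them has $S>r\tau^2/4$, and hence at least $r\tau/4$ values $s_i\le\tau$. The singular values of $G/\sqrt N$ are no larger.

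(ii) For each nonempty $R$, fix a $\kappa$-net of the unit sphere of $\mathbb R^R$ with at most $(3/\kappa)^{N/6}$ points. Suppose that $\|W\|\le3$ and that $\omega$ violates the assertion. Then $\omega$ is within $2\kappa$ of this sphere, and so within $3\kappa$ of a net point $\omega_0$. Consequently $\|(W^T\omega_0)_J\|\le10\kappa$.

For fixed $\omega_0$ and $J$, and $\kappa<1/35$, this has probability at most $(35\kappa)^{N/3}$ by (14). The union bound over $J$, $R$ and $\omega_0$ is $4^N(3/\kappa)^{N/6}(35\kappa)^{N/3}$. It tends to zero if $\kappa$ is small enough. ∎

**THEOREM 3.** *There is an absolute constant $c_0>0$ such that, for every fixed $k\ge1$,*

$$\lim_{N\to\infty}\ \sup\ \mathrm P\big(N\|q[n]-q^*\|^2\le c_0k^{-2/3}\big)=0,$$

*where the supremum is over all learning algorithms with $n\le kN^2$ plays. The same holds for $p[n]$.*

PROOF. Put $s=k^{-1/3}$. Increasing $k$ by a bounded factor only changes $c_0$. So we may assume that $k$ is an integer and that $120s\le\kappa$. None of the probability bounds below depends on the algorithm.

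*Step 1. Two matrices consistent with the data.* Give the algorithm $k$ additional observations of every entry. Let $\mathcal D$ denote all observations together with the algorithm's randomization. Let $n_{ij}$ be the total number of observations of $A_{ij}$, so that $\sum_{i,j} n_{ij}\le2kN^2$.

The choice of each pair depends on $A$ only through earlier observations. Hence the likelihood is a product over the entries. Given $\mathcal D$, the entries $A_{ij}$ are therefore independent and normal, with variances $1/(1+n_{ij})$.

Let $A'$ be a conditionally independent copy of $A$ given $\mathcal D$. In this proof primes refer to $A'$. We shall show that w.h.p.

$$\|y-y'\|_N>c_1s, \tag{15}$$

with an absolute constant $c_1>0$. This suffices. Indeed, $\hat y=Nq[n]$ is a function of $\mathcal D$, so Jensen's inequality and conditional independence give

$$\mathrm P\big(\|\hat y-y\|_N\le c_1s/2\big)^2\le\mathrm E\Big[\mathrm P\big(\|\hat y-y\|_N\le c_1s/2\mid\mathcal D\big)^2\Big]\le\mathrm P\big(\|y-y'\|_N\le c_1s\big).$$

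*Step 2. There are few possible supports.* Put $\rho=\sqrt{k/(k+1)}$, and let $B$ be $\rho$ times the matrix of averages of the additional observations. Then $B$ is a function of $\mathcal D$. Each of $(B,A)$ and $(B,A')$ is distributed as the pair $(A,A_\rho)$ of Section 3. Comparing $A$ and $A'$ with $\rho B$, we have w.h.p.

$$\|W-W'\|\le6\sqrt{1-\rho^2}\le6s. \tag{16}$$

Since $1-\rho\le1/(2k)$, (12) gives $1-c(\rho)\le2s^2$.

Let $u,u',u^B\in\mathbb R^{2N}$ be the concatenated vectors $(h,g)$ of (1) for $A,A',B$. The positive coordinates of each vector form the two optimal supports of its matrix. Let $T$ be the set of indices at which exactly one of $u_i,u_i^B$ is positive. Define $T'$ in the same way from $u'$ and $u^B$.

For a standard normal pair with correlation $c$,

$$\mathrm E\big[\sqrt\pi|Z|\,1_{\{ZZ'<0\}}\big]=\frac{1-c}{\sqrt2},\qquad\mathrm E\,e^{-\sqrt\pi|Z|/s}\le\frac{\sqrt2}\pi s<\frac s2 .$$

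Both integrands have at most linear growth and are continuous almost everywhere. So Lemma 2 shows that w.h.p.

$$\sum_{i=1}^{2N}e^{-|u_i^B|/s}\le sN,\qquad T,\,T'\in\mathcal T:=\Big\{T_1:\sum_{i\in T_1}|u_i^B|\le3s^2N\Big\}. \tag{17}$$

Under the first inequality of (17),

$$\#\mathcal T\le e^{3sN}\prod_i\big(1+e^{-|u_i^B|/s}\big)\le e^{4sN}.$$

Also, every member of $\mathcal T$ has at most $4sN$ elements, because $1\le t+e^{-t}$.

Let $(I,J)$ and $(I',J')$ be the optimal supports for $A$ and $A'$. Let $\mathcal F$ be the family of pairs $(I_1,J_1)$ whose symmetric difference with the optimal supports for $B$ belongs to $\mathcal T$. This family is determined by $\mathcal D$. W.h.p. it contains $(I',J')$, and

$$\#\mathcal F\le e^{4sN},\qquad\#(I\triangle I_1)+\#(J\triangle J_1)\le8sN\quad\text{for all }(I_1,J_1)\in\mathcal F. \tag{18}$$

Let $\mathcal E$ be the event that (18) holds, that $\#I=\#J\ge N/3$, and that $W$ satisfies both parts of Lemma 3 with $\tau=120s$. This event is determined by $(A,\mathcal D)$. It holds w.h.p., since $\#I/N\to1/2$ by Lemma 2.

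*Step 3. Directions that amplify errors.* On $\mathcal E$, let $U_0\subset\mathbb R^I\subset\mathbb R^N$ be spanned by the left singular vectors of $W_{IJ}$ with singular values at most $120s$. Then $\dim U_0\ge10sN$.

For $(I_1,J_1)\in\mathcal F$, impose on $\omega\in U_0$ the conditions

$$\omega_i=0\ \ (i\in I\setminus I_1),\qquad(W^T\omega)_j=0\ \ (j\in J_1\setminus J),\qquad\omega^T\mathbf 1=0. \tag{19}$$

By (18) there are at most $8sN+1$ of them. For large $N$ we can therefore choose a subspace $U(I_1,J_1)\subset U_0$ of dimension $m=\lceil sN\rceil$ on which (19) holds. We choose it as a measurable function of $(A,I_1,J_1)$, and denote the orthogonal projection onto it by $\Pi_{I_1J_1}$.

Suppose that $(I',J')\in\mathcal F$ and that (16) holds. Let $\omega$ be a unit vector in $U(I',J')$. It is supported on $I\cap I'$, where both $Wy$ and $W'y'$ are constant. Since $\omega^T\mathbf 1=0$, we have $\omega^TW'y'=0$, and so

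$$\omega^TW'y=\omega^TW(y-y')+\omega^T(W'-W)(y-y').$$

The vector $y-y'$ is supported on $J\cup J'$. By (19) and the definition of $U_0$, $\|(W^T\omega)_{J\cup J'}\|\le120s$. Hence

$$\|\Pi_{I'J'}W'y\|\le126\,s\,\|y-y'\|. \tag{20}$$

*Step 4. The uncertainty in these directions.* Condition on $(A,\mathcal D)$, and suppose that $\mathcal E$ holds. The vector $y$ and all the subspaces $U(I_1,J_1)$ are now fixed. The vector $W'y$ is normal with independent coordinates. By the Cauchy–Schwarz inequality and $\sum_jy_j=N$, its $i$-th coordinate has variance

$$\frac1N\sum_j\frac{y_j^2}{1+n_{ij}}\ge\frac N{N+\sum_jn_{ij}}.$$

Let $R$ be the set of rows with $\sum_jn_{ij}>12kN$. Then $\#R\le N/6$, and the variance is at least $1/(13k)\ge s^3/16$ for $i\notin R$.

By Lemma 3(ii) and $120s\le\kappa$, every unit vector $\omega\in U_0$ has $\|\omega_{R^c}\|\ge\kappa$. Thus $\Pi_{I_1J_1}W'y$ has covariance at least $(\kappa^2s^3/16)I$ on $U(I_1,J_1)$.

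Put $\kappa_1=e^{-5}\kappa/8$. By (14), for each $(I_1,J_1)\in\mathcal F$,

$$\mathrm P\big(\|\Pi_{I_1J_1}W'y\|\le\kappa_1s^2\sqrt N\ \big|\ A,\mathcal D\big)\le e^{-5m}\le e^{-5sN}.$$

By (18), the conditional probability that this occurs for some member of $\mathcal F$ is at most $e^{-sN}$. So w.h.p. the left side of (20) exceeds $\kappa_1s^2\sqrt N$. This gives (15) with $c_1=\kappa_1/126$. ∎

Theorem 3 limits every possible improvement of the rate in [1]. Suppose that an algorithm satisfies

$$N\,\mathrm E\big[\|p[n]-p^*\|^2\mid A\big]\le C\,(N^2/n)^r\qquad(n\ge N^2),$$

with $C$ and $r$ independent of $N$, on a set of matrices whose probability does not tend to zero. Markov's inequality and Theorem 3 give $2Ck^{-r}\ge c_0k^{-2/3}$ for all integers $k\ge1$. Hence $r\le2/3$.

## 5. Upper bounds for learning algorithms

Let the players go through all $N^2$ pairs $k$ times, in an order agreed in advance. Each of them then knows the matrix $\bar A$ of average payoffs without observing the other's moves.

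**THEOREM 4.** *Fix an integer $k\ge1$. For this procedure, which uses $n=kN^2$ plays,*

$$\lim_{N\to\infty}N\,\mathrm E\|p^*(\bar A)-p^*\|^2=L\Big(\sqrt{\tfrac k{k+1}}\Big)\le\pi\Big(\frac{3\pi}{2k}\Big)^{2/3}.$$

*The best estimate from the same observations, $\hat p=\mathrm E[p^*\mid\bar A]$, satisfies*

$$\lim_{N\to\infty}N\,\mathrm E\|\hat p-p^*\|^2=\frac12L\Big(\frac k{k+1}\Big)\le\frac\pi2\Big(\frac{3\pi}k\Big)^{2/3}.$$

*In both inequalities the ratio of the two sides tends to $1$ as $k\to\infty$. In particular, the order $k^{-2/3}$ in Theorem 3 is exact.*

PROOF. The matrix $\sqrt{k/(k+1)}\,\bar A$ has the same saddle point as $\bar A$. Its entries are standard normal and have correlation $\sqrt{k/(k+1)}$ with those of $A$. So the first assertion follows from Theorem 1.

For the second, let $A'$ be a conditionally independent copy of $A$ given $\bar A$. Then $\mathrm E\|\hat p-p^*\|^2=\frac12\mathrm E\|p^*(A')-p^*(A)\|^2$. The pair $(A,A')$ is distributed as $(A,A_\rho)$ with $\rho=k/(k+1)$, and Theorem 1 applies again. ∎

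We finally return to the algorithm of [1], with constant $\varepsilon$ and $\delta$. At stage $n$, player I draws $i$ from $p[n-1]$ and gains $\xi$. He forms the vector $X$ with $X_i=\xi/p_i[n-1]-\delta$ and with all other coordinates equal to $-X_i/(N-1)$. Then $p[n]$ is the Euclidean projection of $p[n-1]+\gamma[n]X$ onto $S_\varepsilon$. Player II does the same with the payoff $-\xi$. This algorithm also learns on the time scale $N^2$.

**THEOREM 5.** *Let $k$ be a sufficiently large integer. Take $a=b=k^{-3/13}$ in (3) and $\gamma[n]=(N-1)/(N\delta n)$. Then, for any initial strategies in $S_\varepsilon$,*

$$\limsup_{N\to\infty}N\,\mathrm E\|p[kN^2]-p^*\|^2\le Ck^{-4/13},$$

*where $C$ is an absolute constant.*

PROOF. We follow the recursion of [1], keeping track of $N$. Condition on $A$ and the past, and write $p,q$ for the current strategies. For any vector $w$ orthogonal to $\mathbf 1$,

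$$\mathrm E\,w^TX=\frac N{N-1}w^T(Aq-\delta p),\qquad\mathrm E\|X\|^2\le\frac{2N}{N-1}\Big(\frac{N(1+\|W\|^2)}\varepsilon+\delta^2\Big).$$

The second bound uses $\sum_iA_{ij}^2\le N\|W\|^2$ for every $j$.

Let $\Delta_n$ be the conditional mean, given $A$, of $\|p[n]-p^*(\varepsilon,\delta)\|^2+\|q[n]-q^*(\varepsilon,\delta)\|^2$. The projections do not increase these distances. Expand the squares, add over the two players, and use (4) and $\varepsilon\delta^2=ab^2$. The bilinear terms cancel, and we obtain

$$\Delta_n\le\Big(1-\frac2n\Big)\Delta_{n-1}+\frac K{n^2},\qquad K=\frac{4N(1+\|W\|^2)}{ab^2}+4 .$$

By induction $\Delta_n\le K/n$. Hence

$$\limsup_{N\to\infty}N\,\mathrm E\Delta_{kN^2}\le\frac{20}{kab^2}=20k^{-4/13}.$$

By Theorem 2, $M(a,b)=O(k^{-4/13})$. The triangle inequality completes the proof. ∎
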